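# An ∃\*∀\* Dichotomy for Constructor Algebras, and Decidable Inductiveness for Stratified Rewrite Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Checking an inductive invariant in constructor-based reachability logic requires deciding inclusions between constrained patterns. These are ∃\*∀\* problems, and the ∃\*∀\* theory of ground terms modulo associativity and commutativity is undecidable in general. We determine exactly when it is decidable. Take a finite many-sorted signature with any associativity and commutativity axioms, and with optional, distinct units for the associative symbols. Its ∃\*∀\* theory is decidable if and only if no associative symbol is nested inside itself through another constructor and every non-commutative associative symbol has at most one generator. The procedure extends to lists used as queues, to built-in data with a decidable ∃\*∀\* theory, and to a stratified form of guarded quantifier alternation. As a consequence, inclusion and inductiveness are decidable for all Boolean combinations of constrained patterns in topmost finite variant rewrite theories whose constructors are free modulo such axioms, provided there is no nesting and lists are used as queues.

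## 1 Introduction

Skeirik, Stefanescu and Meseguer [20] verify distributed systems by describing sets of states with *constrained constructor patterns* $u\mid\varphi$, where $u$ is a constructor term and $\varphi$ is quantifier-free (QF). A union of patterns is an inductive invariant when it contains the initial states and its own successors. Narrowing computes successors, and variant satisfiability [14] decides whether a pattern is empty.

The inclusions, however, are tested by matching, which gives only a sufficient condition. For example, if $x,y,z,x'$ range over two colours, every ground instance of the multiset $\{x\}+\{y\}+\{z\}+m$ is an instance of $\{x'\}+\{x'\}+m'$. No match between the two patterns shows this. When a proof attempt fails, either the invariant or the test may be at fault.

This raises two questions. (1) Can inclusion be *decided*, with non-linear patterns and arbitrary QF constraints, for the data structures from which distributed states are built? (2) For exactly which constructor signatures is this possible?

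**The Obstacle in a Nutshell.** An inclusion fails when some instance of one pattern differs from all instances of the others. This is an ∃\*∀\* sentence. Treinen asked in 1991 whether such sentences are decidable modulo associativity and commutativity (AC) [22], and Marcinkowski showed that they are not [13]. That result concerns unsorted terms, where any further non-constant symbol lets multisets contain multisets to unlimited depth. A typical state has a fixed number of levels, such as a multiset of objects, each holding multisets and queues of data. We show that this difference determines decidability.

**The Method in a Nutshell.** At each element, multiset equations are homogeneous linear equations, so their solutions can be added. This lets us delete all but boundedly many elements of a tuple of multisets without making any of finitely many given existential formulas true. The deletion works for all values of the element variables at once, so it does not matter what else a formula says about those elements. Trees and queues have the same property. The sorts can therefore be eliminated one level at a time.

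**Contributions.** Section 2 fixes the class of constructor theories. Section 3 proves the shrinking property just described. Section 4 derives the decision procedure for signatures without nested associative symbols, with lists used as queues (Theorems 1 and 2). Section 5 proves the converse for unrestricted formulas, which gives the dichotomy (Theorem 3). Section 6 decides inclusion, inductiveness and reachability certificates for the corresponding finite variant rewrite theories (Theorem 4). Section 7 discusses earlier work.

## 2 Many-Sorted Constructor Algebras

A *constructor theory* $(\Omega,B)$ consists of a finite many-sorted signature $\Omega$, all of whose sorts are inhabited, and axioms $B$ of the following kinds:

- a symbol $f:s\,s\to s'$ may be commutative;
- a symbol $f:s\,s\to s$ may be associative;
- an associative symbol may have a constant as a two-sided unit, different symbols having different units.

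Flatten associative symbols and erase their units. Each element of the initial algebra $T_{\Omega/B}$ then becomes a finite tree, unique up to the order of the children of commutative symbols. *Root* and *subtree* refer to this tree.

Let $f$ be associative of sort $s$. An *$f$-atom* is an element of sort $s$ that is not the unit of $f$ and whose root is not $f$. Under $f$, the sort $s$ is the free semigroup or monoid on the $f$-atoms, or the free commutative one if $f$ is commutative.

The *sort graph* has an edge $s\to s'$ whenever a symbol with result sort $s$ has an argument of sort $s'$.

**Definition 1.** An associative symbol $f$ of sort $s$ is *nested* if some symbol $g\neq f$ with result sort $s$ has an argument sort from which $s$ is reachable in zero or more steps. The theory is *stratified* if no associative symbol is nested.

A *list symbol* is an associative symbol that is not commutative, and its sort is a *list sort*. It is *proper* if it has at least two atoms. A formula is *queue-like* if each of its subterms of a list sort $s$ contains at most one occurrence of a variable of sort $s$.

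Stratification allows arbitrary recursion among sorts that carry no associative symbol. An improper list symbol already satisfies commutativity in $T_{\Omega/B}$, so declaring it commutative does not change the algebra.

We also allow *built-in data*. Let $\mathcal D$ be any many-sorted structure with non-empty sorts. Symbols of $\Omega$ may take arguments in the sorts of $\mathcal D$, but may not have results there. Then $T_{\Omega/B}(\mathcal D)$ consists of $\mathcal D$, with its functions and relations, together with the trees whose leaves may be elements of $\mathcal D$. When $\mathcal D$ has no sorts, this is $T_{\Omega/B}$.

**A Running Example.** A state of the QLOCK protocol in [20] has the form $\langle n\mid w\mid c\mid q\rangle$, with three multisets of numbers and one associative list of numbers. We read the subsort inclusions of numbers into multisets and lists as unary constructors. The signature is stratified. The list terms in the rules are $q$, $q;i$ and $i;q$, so the rules are queue-like.

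## 3 Layers and the Shrinking Lemma

**Definition 2.** A *layer* over a structure $\mathcal A$ adds non-empty *new* sorts to the *old* sorts of $\mathcal A$ in one of three ways.

1. A *bag layer* adds the finite multisets over an old sort $O$, with operations $\emptyset$, $\{b\}$ and $x+y$.
2. A *tree layer* adds sorts generated by finitely many free or commutative constructors. Either no constructor has a new argument sort, or every new sort has elements of unbounded height.
3. A *queue layer* adds the finite words over an old sort $O$, with operations $\mathit{nil}$, $[b]$, $b\cdot x$ and $x\cdot b$, where $b\in O$.

Bag and queue layers also have *non-empty variants*, which omit the empty element and its constant.

No operation leads from a new sort to an old one. A *pure term* is a term of new sort built from variables and new operations. A *pure formula* has the form
$$\varphi(\bar x,\bar b)\;=\;\exists\bar y\,(\lambda_1\wedge\dots\wedge\lambda_n),$$
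where $\bar x,\bar y$ are new variables, $\bar b$ are old variables, and each $\lambda_i$ is an equation or disequation between pure terms.

A *skeleton* is a pure term whose variables are old and occur once each. Every new element is a value of a skeleton. Its *size* is the least number of symbols in such a skeleton, and the size of a tuple is the largest size of an entry. Up to renaming, there are finitely many skeletons of each size.

**Lemma 1 (Shrinking).** *From the signature of a layer and a finite set $\Phi$ of pure formulas $\varphi(\bar x,\bar b)$, one can compute a number $N$ with the following property. For every tuple $\bar u$ there is a tuple $\bar u'$ of size at most $N$ such that*
$$\varphi(\bar u',\bar d)\ \Longrightarrow\ \varphi(\bar u,\bar d)\qquad\text{for all }\varphi\in\Phi\text{ and all old tuples }\bar d .$$

The tuple $\bar u'$ does not depend on $\bar d$. The non-empty variants reduce to the ordinary layers: in each $\varphi$ require the bound variables to be non-empty, and add to $\Phi$ the formulas saying that $x_i$ is empty. We prove the three ordinary cases in turn.

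### 3.1 Bags

View $\bar u$ as a finitely supported function $u:O\to\mathbb N^k$. Let $\bar b=b_1,\dots,b_p$, and let $q$ bound the number of disequations in a formula of $\Phi$. Write $\beta_l$ for $\{b_l\}$.

The equations of $\varphi$ form a homogeneous linear system $L_\varphi(\bar x,\bar y,\beta)=0$ with integer coefficients. Its disequations have the form $D_{\varphi,j}(\bar x,\bar y,\beta)\ne0$, with $D_{\varphi,j}$ homogeneous linear. Given $\bar d$, define $\beta(e)\in\{0,1\}^p$ by $\beta_l(e)=1$ iff $d_l=e$. Then $\varphi(\bar u,\bar d)$ holds iff some finitely supported $w:O\to\mathbb N^{|\bar y|}$ satisfies:

- (i) $L_\varphi(u(e),w(e),\beta(e))=0$ for every $e\in O$;
- (ii) each $j$ has a *witness* $e$ with $D_{\varphi,j}(u(e),w(e),\beta(e))\ne0$.

**Construction.** The *type* of $v\in\mathbb N^k$ is the set of triples $(\varphi,\beta,J)$, with $\varphi\in\Phi$, $\beta\in\{0,1\}^p$ and $J$ a set of indices of disequations of $\varphi$, such that
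$$\exists z\in\mathbb N^{|\bar y|}\ \Big(L_\varphi(v,z,\beta)=0\ \wedge\ \bigwedge_{j\in J}D_{\varphi,j}(v,z,\beta)\ne0\Big).$$
There are finitely many types, each definable in Presburger arithmetic. We can therefore compute the types that occur and a representative vector of each.

Put $K=p+2q+1$. For each type, *keep* $K$ points $e$ of the support of $u$ at which $u(e)$ has that type, or all such points if there are fewer. *Drop* the other points of the support. Let $u'(e)$ be the representative of the type of $u(e)$ if $e$ is kept, and $0$ otherwise. The size of $\bar u'$ is computably bounded.

**Verification.** Let $w'$ satisfy (i) and (ii) for $\varphi,\bar u',\bar d$, with witnesses $e_j$. Let $F$ consist of the $d_l$ and the $e_j$, so that $|F|\le p+q$. Define $w$ as follows.

- Outside the support of $u$, put $w(e)=w'(e)$.
- If $e$ is kept, then $(\varphi,\beta(e),\{j:e_j=e\})$ belongs to the type of $u'(e)$, hence to that of $u(e)$. Choose $w(e)$ accordingly.
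- If $e$ is dropped, at least $q+1$ kept points of its type lie outside $F$. At those points $\beta$ vanishes, so the type contains $(\varphi,0,\emptyset)$. Choose $z(e)$ with $L_\varphi(u(e),z(e),0)=0$, and put $w(e)=w'(e)+z(e)$.

The function $w$ is finitely supported. At a dropped point,
$$(u(e),w(e),\beta(e))=(0,w'(e),\beta(e))+(u(e),z(e),0).$$
By linearity, (i) holds everywhere.

A point $e_j$ can cease to be a witness only if it is dropped and $D_{\varphi,j}(u(e_j),z(e_j),0)\ne0$. In that case the type of $u(e_j)$ contains $(\varphi,0,\{j\})$. Give each such $j$ its own kept point of that type outside $F$, and redefine $w$ there so that (i) holds and the point witnesses $j$. There are enough such points, and none of them is one of the original witnesses. Now (ii) holds as well. ∎

### 3.2 Trees

If no constructor has a new argument sort, sizes are bounded and we take $\bar u'=\bar u$. Assume therefore that every new sort has elements of unbounded height. Heights count new nodes only, and roots have depth $0$.

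By naming subterms, assume that all literals have the form $y=f(\bar z)$, $y=y'$ or $y\ne y'$, with $\bar z$ a tuple of variables. Let $m\geq1$ bound the number of new variables in each formula, counting all of $\bar x$.

A *diagram* is a finite set $V$ of new elements with a subset $X$ such that the new children of members of $X$ lie in $V$. An element is *below* $v$ if it is reached from $v$ in zero or more steps, each passing from a member of $X$ to a new child. Such a descent has fewer than $|V|$ steps.

A sort-preserving map $g$ on $V\setminus X$ extends uniquely to $V$ by setting $g(f(\bar v))=f(g(\bar v))$ for $f(\bar v)\in X$, with old elements fixed. A *collision* is a pair of distinct elements with the same image. We use two facts.

**(a)** *If there is a collision, there is one involving an element outside $X$.* Take a collision with least total height. If both elements were in $X$, they would have the same root. Their children would have equal images, possibly after a commutative swap. By minimality the children would be equal, a contradiction.

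Let $Y\subseteq V\setminus X$. Let $H$ be the largest height of an image of a member of $V\setminus(X\cup Y)$, or $0$ if there is none. Call $g$ *generic on $Y$* if the heights of the $g(y)$, $y\in Y$, exceed $H+|V|$ and differ pairwise by more than $|V|$.

**(b)** *If $g$ is generic on $Y$, no member of $Y$ is in a collision. Moreover, no member of $V\setminus(X\cup Y)$ collides with an element that has a member of $Y$ below it.* Indeed, if no member of $Y$ is below $v$, then $g(v)$ has height at most $H+|V|$. Otherwise its height exceeds that of some $g(y)$, $y\in Y$, by a number $i$ with $0\le i<|V|$, and $i=0$ only if $v=y$.

**Construction.** Let $U$ be the set of new subtrees occurring in $\bar u$ at depth at most $2m$. Let $X_U$ consist of those with an occurrence at depth less than $2m$. Choose $g$ generic on $U\setminus X_U$. By (a) and (b), $g$ is injective. Put $\bar u'=g(\bar u)$.

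The number $|U|$ is computably bounded, so the generic values can be taken from instances of a precomputed finite list of skeletons. Each branch of $\bar u'$ has at most $|U|$ new nodes outside these values. This bounds the size of $\bar u'$.

**Verification.** Take a satisfying assignment for $\varphi(\bar u',\bar d)$. Let $V$ be the set of values of the new variables, and $X$ the set of values of left sides of literals $y=f(\bar z)$. This is a diagram with $|V|\le m$.

Let $V_0$ be the set of elements below an entry of $\bar u'$. By induction along a descent, each $v\in V_0$ equals $g(v^\circ)$ for a unique $v^\circ\in U$, and $v^\circ$ occurs in $\bar u$ at depth less than $m$.

Define $h(v)=v^\circ$ on $V_0\setminus X$, choose $h$ generic on $Y=V\setminus(X\cup V_0)$, and extend it to $V$. Induction on height gives $h(v)=v^\circ$ throughout $V_0$, so $h(\bar u')=\bar u$. The map $h$ preserves the equations of $\varphi$. It preserves the disequations if it is injective.

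Suppose it is not. By (a) and (b), there is a collision $v,v'$ with $v\in V_0\setminus X$ and no member of $Y$ below $v'$. Unfolding members of $X$ gives $v'=t(v_1,\dots,v_n)$, where $v_i\in V_0\setminus X$ and $t$ is a context with at most $m$ constructors on each branch. Hence
$$v^\circ=h(v')=t(v_1^\circ,\dots,v_n^\circ).$$
Each constructor node of $t$ is thus the root of a subtree of $\bar u$ at depth less than $2m$, which belongs to $X_U$. Applying $g$ gives $v=t(v_1,\dots,v_n)=v'$, a contradiction. ∎

### 3.3 Queues

A *move* adds or removes a specified letter at a specified end of a word. A *path* is a finite sequence of moves. It denotes a partial injection and has an inverse path of the same length. The *distance* between two words is the length of a shortest path from one to the other.

Write $\bar w\equiv_r\bar w'$ if, for all $i,j$ and all paths $\pi$ of length at most $r$:

- $\pi(w_i)$ is defined iff $\pi(w'_i)$ is defined;
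- $\pi(w_i)=w_j$ iff $\pi(w'_i)=w'_j$.

For $r\ge1$ put $\Lambda(r)=r!+r(r+1)+4r$.

**Claim 1.** *If $|w|\ge\Lambda(r)$ and $\ell\ge\Lambda(r)$, there is a word $w'\equiv_r w$ with $\ell\le|w'|\le\ell+\Lambda(r)$.*

Write a word of length at least $4r$ as $w=sct$ with $|s|=|t|=r$. Whether a path $\pi$ of length at most $r$ is defined on $w$ depends only on $s$ and $t$. If it is defined, then $\pi(w)=s'ct'$, where $s',t'$ depend only on $\pi,s,t$ and have length at most $2r$.

The equality $s'ct'=sct$ requires equal lengths. It then says that $c$ has period $\big||s'|-r\big|$, which is vacuous for $0$, and imposes conditions on the first and last $2r$ letters of $w$. So the $\equiv_r$-class of $w$ is determined by those letters and the set of periods $p\le r$ of $c$.

If $c$ has a period $p$ with $1\le p\le r$, lengthen or shorten it periodically by a multiple of $r!$, keeping its length at least $2r$. This preserves its first and last $r$ letters. It also preserves its periods $p'\le r$, because a comparison of positions $n$ and $n+p'$ depends only on $n$ modulo $p$, and all residues occur.

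Otherwise, for each $1\le p\le r$, the word $c$ has a factor of length $p+1$ with different end letters. Replace $c$ by its first $r$ letters, these factors, arbitrary padding, and its last $r$ letters. In both cases we reach the required length.

**Claim 2.** *From $r$ and $k$ one can compute $N$ such that every $k$-tuple $\bar u$ has a tuple $\bar u'$ of size at most $N$ with $(\mathit{nil},\bar u)\equiv_r(\mathit{nil},\bar u')$.*

Start with all entries of $(\mathit{nil},\bar u)$ as *centres*, and with $\rho=0$. While two distinct centres are at distance at most $2\rho+r$, discard one that is not $\mathit{nil}$ and replace $\rho$ by $3\rho+r$. This stops after at most $k$ rounds. Every entry is then within distance $\rho$ of a centre, and distinct centres are more than $r'=2\rho+r$ apart.

Keep the centres shorter than $\Lambda(r')$. Using Claim 1, replace the others by $\equiv_{r'}$-equivalent words of computably bounded lengths that exceed $\Lambda(r')+r'$ and differ pairwise by more than $r'$. The resulting centres $c'$ are still more than $r'$ apart.

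Write $u_i=\pi_i(c)$ with $c$ a centre and $|\pi_i|\le\rho$, and put $u'_i=\pi_i(c')$. Each condition in the definition of $\equiv_r$ concerns a path $\pi\pi_i$ or $\pi_j^{-1}\pi\pi_i$ of length at most $r'$ that starts at a centre. Definedness and return to the same centre are preserved. Arrival at another centre is impossible on both sides. This proves the claim.

**Construction and verification.** Assume all literals have the form $y=b\cdot y'$, $y=y'\cdot b$, $y=\mathit{nil}$, $y=y'$ or $y\ne y'$. Let $m\ge1$ bound the number of new variables. Put $\ell=m+\Lambda(2m)$, and choose $\bar u'$ by Claim 2 with $r=2\ell+1$.

Given a satisfying assignment for $\varphi(\bar u',\bar d)$, form a graph on the values of the new variables. Each insertion literal contributes an edge labelled by its move. Call a connected component *anchored* if it contains an entry of $\bar u'$ or a word shorter than $\Lambda(2m)$.

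Each word in an anchored component is $\pi(c')$ for an entry $c'$ of $(\mathit{nil},\bar u')$ and a path with $|\pi|\le\ell$. Map it to $\pi(c)$, where $c$ is the corresponding entry of $(\mathit{nil},\bar u)$. By $\equiv_{2\ell+1}$, this map is well defined, injective and preserves labelled edges. It fixes $\mathit{nil}$ and sends $\bar u'$ to $\bar u$.

Treat the other components in turn. Pick a word $v$ in the component, and use Claim 1 to find $v^*\equiv_{2m}v$ whose length exceeds that of every previous image by more than $m$. Map each word $\pi(v)$ of the component, with $|\pi|<m$, to $\pi(v^*)$.

The combined map is injective and preserves all literals. Hence $\varphi(\bar u,\bar d)$ holds. This completes the proof of Lemma 1. ∎

## 4 A Decision Procedure

**Lemma 2.** *In a layer over $\mathcal A$, a pure formula without free new variables is effectively equivalent to an existential formula of $\mathcal A$.*

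*Proof.* Let the formula be $\exists\bar y\bigwedge_i\lambda_i$. Apply Lemma 1 to the formulas $\neg\lambda_i$, with $\bar y$ free. If $\bar u$ satisfies all the $\lambda_i$, so does $\bar u'$. We may therefore replace $\exists\bar y$ by a finite disjunction over tuples of skeletons, whose old variables are existentially quantified.

An equation between pure terms without new variables is a Boolean combination of equations between old variables. For bags, take a disjunction over bijections between the displayed elements. For trees, decompose, with two cases at commutative symbols. For queues, compare letter by letter. ∎

A *tower* over $\mathcal D$ is a sequence $\mathcal A_0=\mathcal D,\mathcal A_1,\dots,\mathcal A_n$ in which each structure is a layer over the preceding one. We can decide more than its ∃\*∀\* sentences.

**Definition 3.** The class $\mathcal F_i$ is the least class of formulas over $\mathcal A_i$ that is closed under $\wedge$, $\vee$ and $\exists$ and contains:

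1. all universal formulas over $\mathcal A_i$;
2. if $i>0$, all formulas of $\mathcal F_{i-1}$;
3. if $i>0$, all *guarded* formulas $\forall\bar y\,\bar b\,(x=t\Rightarrow\alpha)$. Here $t$ is a pure term of layer $i$ whose new and old variables are exactly $\bar y$ and $\bar b$, the variable $x$ is not in $\bar y$, and $\alpha\in\mathcal F_{i-1}$.

For example, $\mathcal F_n$ can say that every message in one bag names a process in another bag, if the sort of process bags is added before the sort of message bags.

**Theorem 1.** *Every sentence of $\mathcal F_n$ is effectively equivalent to an ∃\*∀\* sentence about $\mathcal D$. The translation depends only on the sentence and the signatures.*

*Proof.* For $\mathcal F_0$, take a prenex form. It remains to translate sentences of $\mathcal F_i$ into $\mathcal F_{i-1}$.

Write the sentence as a disjunction of sentences $\exists\bar a\,\exists\bar x\,\theta$. Here $\bar a$ is old, $\bar x$ is new, and $\theta$ is a conjunction of formulas of kinds 1–3.

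Split each formula of kind 1 into universally quantified clauses. In the equations and disequations of new sort, replace every maximal old subterm $t$ by a fresh universal variable $b$, and add the disjunct $b\ne t$. Each clause then has the form
$$\forall\bar b\,\big(\varphi(\bar x,\bar a,\bar b)\Rightarrow\alpha(\bar a,\bar b)\big),\tag{$*$}$$
where $\varphi$ is pure and $\alpha$ is a QF formula over $\mathcal A_{i-1}$. A guarded formula also has the form $(*)$, with $\varphi=\exists\bar y\,(x=t)$ and $\alpha\in\mathcal F_{i-1}$. Formulas of kind 2 do not mention $\bar x$.

Apply Lemma 1 to all these formulas $\varphi$, treating both $\bar a$ and $\bar b$ as old variables. If $\bar u$ satisfies $\theta$, then so does $\bar u'$, with the same values of $\bar a$. Hence
$$\exists\bar x\,\theta\iff\bigvee_{\bar s}\exists\bar c\ \theta(\bar s(\bar c),\bar a),$$
where $\bar s(\bar c)$ ranges over the tuples of skeletons of size at most $N$, with fresh, distinct variables.

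By Lemma 2, each $\varphi(\bar s(\bar c),\bar a,\bar b)$ is equivalent to an existential formula $\varphi^*$ over $\mathcal A_{i-1}$. Thus the clauses of kind 1 become universal formulas over $\mathcal A_{i-1}$.

For a guarded formula, note that no new operation erases an old leaf. If $s(\bar c)=t$, each variable of $\bar b$ therefore has the value of some variable of $\bar c$. The guarded formula becomes
$$\bigwedge_\eta(\neg\varphi^*\vee\alpha)\eta,$$
where $\eta$ ranges over the finitely many sort-preserving maps from $\bar b$ to $\bar c$. This formula lies in $\mathcal F_{i-1}$. ∎

**Theorem 2.** *Let $(\Omega,B)$ be stratified. Every queue-like ∃\*∀\* sentence about $T_{\Omega/B}(\mathcal D)$ is effectively equivalent to an ∃\*∀\* sentence about $\mathcal D$. In particular, such sentences are decidable if there are no built-in sorts, or if $\mathcal D$ has a decidable ∃\*∀\* theory.*

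*Proof.* Starting from $\mathcal D$, add the strongly connected components of the sort graph, argument sorts first. A component without associative symbols is a tree layer.

Suppose a component contains the sort $s$ of an associative symbol $f$. By stratification, all other symbols with result sort $s$ take their arguments in earlier components. So the component is $\{s\}$, and $f$ is its only associative symbol.

First add a sort of $f$-atoms by a non-recursive tree layer. It has a copy $g^\circ$ of each symbol $g$ with result sort $s$, other than $f$ and its unit. Then add $s$ as a bag or queue layer over this sort, using the non-empty variant if $f$ has no unit. Interpret $g(\bar x)$ as the singleton of $g^\circ(\bar x)$. If there is no such $g$, then $s$ contains only the unit, and we add it as a tree layer with one constant.

Every queue-like term can be written with the operations of this tower. Apply Theorem 1. ∎

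The built-in structure can be, for instance, Presburger arithmetic or the ordered field of real numbers.

## 5 The Dichotomy

In this section there are no built-in sorts, and formulas need not be queue-like.

**Theorem 3.** *For a constructor theory $(\Omega,B)$, the ∃\*∀\* theory of $T_{\Omega/B}$ is decidable if and only if $(\Omega,B)$ is stratified and has no proper list symbol. In every other case, inclusion between existentially defined subsets of some fixed sort is already undecidable.*

Declare all improper list symbols commutative. If the theory is stratified and has no proper list symbol, every formula is then queue-like, and Theorem 2 applies. Otherwise there is a proper list symbol or a nested AC symbol. We treat these two cases below.

Call a set *simple* if both it and its complement are existentially definable. The set of elements with root $g$ is existential. For non-associative $g$, use $\exists\bar z\,(x=g(\bar z))$. For associative $g$, say that $x$ is a product of two non-units. Since $\Omega$ is finite and roots are unique, these sets are simple. So is the set of atoms of any associative symbol.

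### 5.1 Proper List Symbols

A *word pattern* $\alpha$ is a word over two letters $a,b$ and variables. Its language $L(\alpha)$ consists of the words obtained by substituting possibly empty words over $\{a,b\}$ for the variables. Freydenberger and Reidenbach [9] proved that $L(\alpha)\subseteq L(\beta)$ is undecidable for this fixed alphabet. Prefixing both patterns with $a$ preserves the question and excludes the empty word.

Let $a,b$ be distinct atoms of a list symbol. Let $M_\alpha(x)$ say that $x$ is an instance of $\alpha$ after some set of its variables has been erased. Let $J(x)$ say that $x$ has the form $c$, $uc$, $cv$ or $ucv$ for an atom $c\notin\{a,b\}$. Both formulas are existential. A factor of a word over $\{a,b\}$ is again such a word, so
$$L(\alpha)\subseteq L(\beta)\iff\forall x\,\big(M_\alpha(x)\Rightarrow J(x)\vee M_\beta(x)\big).$$
This proves Theorem 3 in this case.

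### 5.2 Nested AC Symbols

Let $+$ be a nested AC symbol of sort $s$. Atoms now mean $+$-atoms. Let $\mathit{Sum}$ be the simple set of elements with root $+$.

**Lemma 3.** *There is a term $h(x)$ of sort $s$ such that $h$ is injective on $\mathit{Sum}$, and $h(\mathit{Sum})$ is a simple set of atoms. There is also an atom $a\notin h(\mathit{Sum})$.*

*Proof.* Suppose first that $s$ has a second associative symbol $\times$. Put $h(x)=x\times x$. Members of $\mathit{Sum}$ are $\times$-atoms, so $h$ maps them injectively to $+$-atoms. The image is existential. An element lies outside it iff its root is not $\times$, or it equals $y\times y'$ for non-units $y,y'$ of $\times$ with $y\ne y'$ or $y\notin\mathit{Sum}$. This condition is existential too.

Otherwise, take a symbol $g$ as in Definition 1 and a shortest path from its argument sort back to $s$. Neither $g$ nor any symbol on this path is associative. Fill the other arguments of these symbols with fixed ground terms, and compose the resulting one-symbol contexts to obtain $h$.

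Each one-symbol context $k$ is injective and maps a simple set $Z$ to a simple set. Indeed, an element lies outside $k(Z)$ iff it has the wrong root, or has the right root but wrong fixed arguments, or equals $k(y)$ with $y\notin Z$. For a commutative symbol, "wrong fixed arguments" means that neither child is the fixed term.

In both cases an atom exists. In the first, take the unit of $\times$ if it has one, and any $\times$-product otherwise. In the second, take any element with root $g$. Let $a$ be an atom of least height. For $v\in\mathit{Sum}$, the tree $h(v)$ contains $v$, and hence an atom, as a proper subtree. Thus $a\notin h(\mathit{Sum})$. ∎

Represent a number $n$ by $\underline n=(n+2)a$. For $z_1,\dots,z_5\in\mathit{Sum}$, define the *cell*
$$\langle z_1,\dots,z_5\rangle=h(z_1)+2h(z_2)+4h(z_3)+8h(z_4)+16h(z_5).$$
A cell lies in $\mathit{Sum}$. It determines its entries, because the binary expansion of the multiplicity of $h(v)$ tells which $z_i$ equal $v$.

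Being a cell is a universal property. An element fails to be a cell iff one of the following existential conditions holds:

- it is the unit, or a sum of between $1$ and $30$ atoms;
- it is a sum of $32$ non-units;
- it is a sum of $31$ atoms, one of which lies outside $h(\mathit{Sum})$;
- it is a sum of $31$ atoms that cannot be divided into blocks of equal atoms of sizes $1,2,4,8,16$.

Take a deterministic two-counter machine with initial configuration $(0,0,0)$ and halting state $q_{\rm h}$, in which every non-halting configuration has a successor. There is a QF formula $\mathit{Next}(q,m,n,q',m',n')$ that relates the code of a non-halting configuration exactly to the code of its successor. It uses $m'=m+a$ for an increment, $m=2a$ for a zero test, and $m\ne2a\wedge m=m'+a$ for a decrement.

In the next two formulas, all variables except $X$ and $Z$ are restricted to $\mathit{Sum}$. Let $\mathit{Start}(X)$ be the existential formula
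$$\exists P\,S\ \ X=h(\langle\underline0,\underline0,\underline0,P,S\rangle)+S .$$
Let $\mathit{Closed}(X)$ say that, whenever $X=h(\langle q,m,n,P,S\rangle)+Z$ and $q\ne\underline{q_{\rm h}}$, the element $P$ is a cell and
$$\forall q'm'n'P'S'\ \Big(P=\langle q',m',n',P',S'\rangle\ \Rightarrow\ \mathit{Next}(q,m,n,q',m',n')\wedge S=h(P)+S'\Big).$$
This formula is universal. We claim that the machine halts iff some $X$ satisfies both formulas.

Suppose $X$ does. We obtain cells $c_k=\langle\gamma_k,P_k,S_k\rangle$, where $\gamma_k$ codes the $k$-th configuration and $h(c_k)+S_k$ is a sub-multiset of $X$. The formula $\mathit{Start}$ supplies $c_0$. If $\gamma_k$ is not halting, $\mathit{Closed}$ supplies $c_{k+1}=P_k$ with $S_k=h(c_{k+1})+S_{k+1}$. The number of atoms in $S_k$ strictly decreases, so the machine halts.

Conversely, let $\gamma_0,\dots,\gamma_N$ code the halting run. Put $P_N=S_N=2a$ and define, working backwards,
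$$c_k=\langle\gamma_k,P_k,S_k\rangle,\qquad P_{k-1}=c_k,\qquad S_{k-1}=h(c_k)+S_k .$$
Let $X=h(c_0)+S_0$. Its atoms are $a$ and the $h(c_k)$. By Lemma 3, the only cells to which $\mathit{Closed}$ applies are among the $c_k$, and these satisfy its requirements.

The inclusion of $\mathit{Start}$ in $\neg\mathit{Closed}$ is therefore undecidable. This completes the proof of Theorem 3. ∎

### 5.3 Limits on the Decidable Side

**Proposition 1.** *For multisets of quadruples of natural numbers, built from $0$ and successor, the ∃\*∀\*∃\* theory is undecidable. So is the ∃\*∀\* theory if a membership predicate is added or union is made idempotent.*

*Proof.* Given a two-counter machine, assert that there is a multiset $M$ containing $(0,0,0,0)$ such that, whenever $(t,q,m,n)\in M$ and the machine steps from $(q,m,n)$ to $(q',m',n')$, also $(t+1,q',m',n')\in M$. Since $M$ is finite, this holds iff the machine halts. Membership of $e$ in $M$ is expressed by $\exists Z\,(M=\{e\}+Z)$. With idempotent union it is expressed by $M=\{e\}+M$. ∎

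Thus Theorem 2 does not extend to a third unrestricted quantifier block. Nor can Definition 3 allow $\alpha$ to mention the bag that guards it.

## 6 Invariants and Reachability Formulas

We use the setting of [20]. A topmost rewrite theory $\mathcal R=(\Sigma,E\cup B,R)$ has finitely many rules $l\to r\ \mathit{if}\ \phi$, with $\phi$ QF, which rewrite whole states. Its equations are convergent modulo regular axioms $B$, and $t!$ denotes the normal form of $t$.

We assume a subsignature $\Omega$ of *free constructors modulo* $B_\Omega$. This means that the ground normal forms are exactly the ground $\Omega$-terms, that these terms are closed under $B$-equality, and that the $\Omega$-reduct of the initial algebra is $T_{\Omega/B_\Omega}$.

The *finite variant property* [5] gives, for each $f\in\Sigma\setminus\Omega$, a finite set of pairs $(u,\theta)$ with $f(\bar x)\theta=_{E\cup B}u$. For every normalized substitution $\rho$, one of these pairs and some substitution $\gamma$ satisfy
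$$\bar x\rho=_B\bar x\theta\gamma\qquad\text{and}\qquad(f(\bar x)\rho)!=_Bu\gamma .$$

**Definition 4.** Such a rewrite theory, given together with these finite sets of variants, is *stratified* if $(\Omega,B_\Omega)$ is a stratified constructor theory and the rules and variants are queue-like. For this purpose, a subterm headed by a defined symbol counts as a variable in the term surrounding it.

**Lemma 4.** *In a stratified rewrite theory, every queue-like QF $\Sigma$-formula is effectively equivalent both to an existential and to a universal queue-like $\Omega$-formula.*

*Proof.* In the initial algebra,
$$f(\bar x)=y\iff\bigvee_{(u,\theta)}\exists\bar z\,(\bar x=\bar x\theta\wedge y=u),$$
where the disjunction ranges over the variants for which $\bar x\theta$ and $u$ are $\Omega$-terms, and $\bar z$ lists their variables, renamed apart.

Each disjunct implies the left side. Conversely, represent the arguments by a ground constructor substitution $\rho$, which is normalized. The terms $\bar x\theta\gamma$ and $u\gamma$ supplied above are $B$-equal to ground $\Omega$-terms, so they are ground $\Omega$-terms. The corresponding disjunct is therefore present and true.

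Now name all subterms headed by defined symbols, and let $G$ be the conjunction of their graph formulas. The functions are total, so a QF formula is equivalent to both $\exists\bar y\,(G\wedge\psi)$ and $\forall\bar y\,(G\Rightarrow\psi)$, where $\psi$ is a QF $\Omega$-formula. ∎

A pattern $u\mid\varphi$ denotes the states $x$ satisfying $\exists\bar z\,(x=u\wedge\varphi)$. Here $\bar z$ lists the variables of $u$ and $\varphi$ other than designated *parameters*. A *Boolean pattern predicate* is any Boolean combination of patterns. It may thus use negation as well as the positive connectives of [20]. All conditions below are required for every value of the parameters.

Let $T$ describe a set of terminating states. The reachability formula $A\to^{\circledast}A'$ holds relative to $T$ if every rewrite sequence from $A$ to $T$ meets $A'$. Call $I$ a *certificate* for it if $A\subseteq I$, no state of $I\setminus A'$ lies in $T$, and all successors of states of $I\setminus A'$ lie in $I$. A certificate proves the formula, since a sequence from $A$ that avoids $A'$ stays in $I\setminus A'$ and cannot end in $T$.

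**Theorem 4.** *Given a stratified rewrite theory and queue-like Boolean pattern predicates, it is decidable whether:*

1. *$A$ is included in $A'$;*
2. *$I$ is an inductive invariant from $S_0$, that is, $I$ contains $S_0$ and is closed under transitions;*
3. *every state in $A$ has a successor;*
4. *$I$ is a certificate for $A\to^{\circledast}A'$ relative to $T$.*

*When the answer is negative, a ground counterexample can be computed.*

*Proof.* By Lemma 4, each predicate and its negation are Boolean combinations of existential $\Omega$-formulas, so both have ∃\*∀\* forms. The transition relation has the existential definition
$$\mathit{Step}(x,x')=\bigvee_{l\to r\ \mathit{if}\ \phi}\exists\bar z\,(x=l\wedge x'=r\wedge\phi).$$
The failure of each property is the existential closure of a disjunction of formulas of the forms
$$P(x),\qquad P(x)\wedge\mathit{Step}(x,x')\wedge Q(x'),\qquad P(x)\wedge\forall x'\,\neg\mathit{Step}(x,x'),$$
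with $P,Q$ Boolean pattern predicates. These are queue-like ∃\*∀\* sentences, so Theorem 2 decides them. If one is true, enumerate ground values for the states and parameters, testing each choice by Theorem 2. ∎

Enumerating candidates now gives a procedure that proves every reachability formula having such a certificate. It likewise proves every invariant having such an inductive strengthening. Invariance itself remains undecidable, because two-counter machines are stratified rewrite theories.

The restriction on constructors cannot simply be dropped. Every existentially defined set is denoted by a pattern $x\mid\varphi$, with extra variables in $\varphi$. By Theorem 3, a nested symbol or unrestricted use of a proper list symbol makes inclusion between two patterns of that sort undecidable.

**Checking QLOCK's Invariant.** The proof of item 2 only needs $S_0$, $\mathit{Step}$, $I$ and $\neg I$ to be given in $\mathcal F_n$. This also covers QLOCK, whose duplicate test $\mathit{dupl}$ is not a function into free constructors. Read $\mathit{dupl}(m)=\mathit{tt}$ as $\exists i\,m'\,(m=\{i\}+\{i\}+m')$. The initial states and the transition relation then have ∃\*∀\* definitions.

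The mutual exclusion predicate of [20] is $\exists n\,w\,c\,q\,(x=\langle n\mid w\mid c\mid q\rangle\wedge\chi)$, where
$$\chi\;=\;\mathit{dupl}(n+w+c)\ne\mathit{tt}\ \wedge\ \big(c=\emptyset\ \vee\ \exists i\,q'\,(c=\{i\}\wedge q=i;q')\big).$$
A state determines its four components, so replacing $\chi$ by $\neg\chi$ defines the complement. Inductiveness is therefore decidable for this candidate, and for any other in which $\chi$ is a Boolean combination of queue-like existential constructor formulas.

## 7 Related Work and Conclusions

For ground terms modulo AC, Comon [3] decided the existential fragment. Treinen [21] proved undecidability with three quantifier blocks, and Marcinkowski [13] with two. With only constants besides the AC symbol, the theory reduces to Presburger arithmetic [22]. Theorem 3 classifies all many-sorted constructor theories of Section 2. The phenomenon in Section 5.2 is Marcinkowski's, and the proof there extends it to every nested signature. Storing a computation in a multiset, as in Proposition 1, follows Treinen's method. Section 5.1 is a direct application of [9].

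Variant satisfiability [14] decides QF satisfiability in initial algebras, and Lemma 4 uses its idea of constructor variants. Theorem 2 and Lemma 4 add a full quantifier alternation for stratified theories. This is the step needed to replace the sufficient inclusion tests of [20] and of deductive model checking [2] by an exact one. Exact pattern operations were developed for order-sorted terms without axioms [15] and for classes of logically constrained patterns [16]. Special cases of the AC complement problem were solved in [8, 12]. Theorem 4 allows repeated multiset variables and arbitrary equations and disequations on both sides of an inclusion, at the price of stratification.

Several ingredients of Lemma 1 are classical. Pointwise arithmetic reasoning about multisets belongs to the Feferman–Vaught tradition [7] and underlies the QF procedures of [18, 23]. Trees of widely separated heights are a standard device in disunification [4]. The clustering in Section 3.3 is a locality argument in the style of Gaifman [10], and Rybina and Voronkov [19] decided the first-order theory of term algebras with queues. The additional step here is shrinking that is uniform in all element parameters. For bags it comes from adding solutions and relocating witnesses of disequations. This uniformity lets the layers be composed even though their full first-order theories can be undecidable.

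Stratifying quantifier alternation is an established idea for uninterpreted many-sorted logic [1], as used in Ivy [17], and for restricted quantifiers over finite sets [6]. Definition 3 adapts it to initial algebras, where universal variables can also range over whole multisets, trees and queues. The recent procedure for datatypes nested through arrays [11] concerns QF formulas.

In conclusion, the ∃\*∀\* theory of a constructor algebra with the axioms of Section 2 has exactly two sources of undecidability: nested associative symbols and proper list symbols. For stratified rewrite theories, inductiveness of queue-like Boolean pattern predicates can be checked exactly. We have not analysed the complexity of the procedure, and we leave efficient implementation and general order-sorted signatures open.
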